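\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbI{\mathbb{I}}
\def\cR{\mathcal{R}}
\def\bP{\mathbf{P}}
\def\wtd{\widetilde}
\def\what{\widehat}
\def\F{{\rm F}}
\def\HH{{\rm H}}
\def\ufd{{\rm ufd}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Analysis of HOOI and ASI\\ for Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Tucker approximation of a tensor is usually computed one factor at a time, by the higher-order
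orthogonal iteration (HOOI) or by the alternating subspace iteration (ASI).
Li, Wang, and Yang [arXiv:2605.17793] gave a five-part convergence theorem for each method, for real
and complex tensors. In particular, the objective increases monotonically, an accumulation point is
stationary under an eigenvalue gap condition (HOOI) or a rank condition (ASI), and the whole sequence
converges if that point is isolated and the condition holds in every mode (for HOOI, after aligning the bases).
We give short, self-contained proofs of both theorems in full. They rest on one elementary lemma
about a single update, whose inequalities are first summed and then passed to the limit.
The lemma also shows that the residuals formed during the sweeps are square-summable with no gap or rank condition.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Tucker decomposition (TD) compresses a multiway array into a small core and one orthonormal matrix per mode.
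Let $B\in\bbC^{n_1\times\cdots\times n_m}$ with $m\ge 2$. Its $\ell$th unfolding $B_{\ufd,\ell}$ is the matrix whose
columns are the mode-$\ell$ fibers of $B$ in a fixed order. The product $B\times_{\ell}X$ multiplies each of these fibers
by the matrix $X$, and $\|B\|_{\F}$ is the Frobenius norm of any unfolding \cite{koba:2009}. Write
$$
\STM{k}{n}=\{P\in\bbC^{n\times k}\,:\,P^{\HH}P=I_k\}.
$$
For prescribed $1\le k_{\ell}\le n_{\ell}$, the task is to minimize
\begin{equation}\label{eq:error}
\|B-T\times_1P_1\cdots\times_mP_m\|_{\F}
\end{equation}
over $T\in\bbC^{k_1\times\cdots\times k_m}$ and $P_{\ell}\in\STM{k_{\ell}}{n_{\ell}}$.

The standard alternating methods for this task are the higher-order orthogonal iteration (HOOI) \cite{dldv:2000b}
and the alternating subspace iteration (ASI) \cite{krdl:1980}.
Xu~\cite{xu:2018} studied HOOI by means of the Kurdyka--{\L}ojasiewicz inequality.
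Li, Wang, and Yang gave convergence theorems for HOOI \cite[Theorem~4.1]{liwy:2026} and for ASI
\cite[Theorem~5.1]{liwy:2026} in the language of numerical linear algebra. Their proof of the first quotes
eigenspace error bounds from \cite{li:2026}, and they deduce the second from a theorem on tensor
block-diagonalization \cite{liwy:2026tbd}.

We prove both theorems directly, with all their conclusions and no added hypothesis. Beyond compactness, we
need only the spectral theorem, the existence of a polar decomposition, and the continuity of eigenvalues
and singular values. The main observation is this. Expanding a square shows that the gain in the objective from an ASI
update bounds the residual of the current factor. A HOOI update gains at least as much, so it inherits
the bound. No eigenvalue gap enters that bound, and so it survives the passage to any accumulation point, degenerate or not.
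Closer comparisons with earlier proofs are in Remarks~\ref{rk:HOOI} and~\ref{rk:ASI}.

Section~\ref{sec:prelim} proves the two lemmas that we use. Section~\ref{sec:TD} sets up the maximization
problem and the quantities common to both methods. Sections~\ref{sec:HOOI} and~\ref{sec:ASI} treat HOOI and ASI, and
section~\ref{sec:conclu} concludes.

{\bf Notation.}
For a matrix $X$, we write $X^{\HH}$ for the conjugate transpose, $\cR(X)$ for the column space, $\|X\|_2$ and $\|X\|_{\F}$
for the spectral and Frobenius norms, and $\sigma_{\min}(X)$ for the least singular value.
A Hermitian $A\in\bbC^{n\times n}$ has eigenvalues $\lambda_1(A)\ge\cdots\ge\lambda_n(A)$, and
$A\succeq 0$ ($A\succ 0$) says that it is positive semidefinite (definite). We
put\footnote{For $k=n$ set $\gap_k(A)=1$, so that a mode with $k_{\ell}=n_{\ell}$ is subject to no gap condition.
The gains, residuals, and subspace distances defined below all vanish when $k=n$, and the estimates involving the gap are then trivial.}
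$\gap_k(A)=\lambda_k(A)-\lambda_{k+1}(A)$. Everything below holds verbatim over the reals.

\section{Preliminaries}\label{sec:prelim}
For $X,Y\in\STM{k}{n}$, the cosines of the canonical angles $\Theta$ between $\cR(X)$ and $\cR(Y)$ are by definition the singular values
of $X^{\HH}Y$. Hence $\dist(X,Y):=\|\sin\Theta(\cR(X),\cR(Y))\|_{\F}$ satisfies
\begin{equation}\label{eq:dist}
\dist(X,Y)^2=k-\|X^{\HH}Y\|_{\F}^2=\|(I-XX^{\HH})Y\|_{\F}^2\le\|Y-X\|_{\F}^2,
\end{equation}
where the inequality holds because $(I-XX^{\HH})X=0$. In particular, $\dist(X,Y)=0$ exactly when $Y=XQ$ with $Q$ unitary.

We call $Y\in\STM{k}{n}$ an {\em orthonormal polar factor\/} of $G\in\bbC^{n\times k}$ if $G=YS$ with $S\succeq 0$.
One always exists, and the eigenvalues of $S$ are the singular values of $G$.
We call $Y\in\STM{k}{n}$ a {\em dominant basis\/} of a Hermitian $A$ if $\cR(Y)$ is an invariant subspace on which $A$ has the eigenvalues
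$\lambda_1(A),\ldots,\lambda_k(A)$. For such a $Y$ we have Fan's principle \cite{fan:1949}:
\begin{equation}\label{eq:Fan}
\tr(X^{\HH}AX)\le\sum_{i=1}^k\lambda_i(A)=\tr(Y^{\HH}AY)\quad\mbox{for all $X\in\STM{k}{n}$}.
\end{equation}
Indeed, if $u_1,\ldots,u_n$ are corresponding orthonormal eigenvectors, the left side is $\sum_iw_i\lambda_i(A)$, where the weights
$w_i=\|X^{\HH}u_i\|_2^2$ lie in $[0,1]$ and sum to $k$.

\begin{lemma}\label{lm:step}
Let $0\preceq H\in\bbC^{n\times n}$ and $X,Y\in\STM{k}{n}$. Define the gain and the residual by
$$
\eta=\tr(Y^{\HH}HY)-\tr(X^{\HH}HX),\qquad R=HX-X(X^{\HH}HX).
$$
\begin{enumerate}[{\rm (a)}]
\item If $Y$ is an orthonormal polar factor of $HX$, then
$$
\sigma_{\min}(HX)\,\|Y-X\|_{\F}^2\le\eta,\qquad \|R\|_{\F}^2\le\|H\|_2\,\eta.
$$
\item If $Y$ is a dominant basis of $H$, then
$$
\gap_k(H)\,\dist(X,Y)^2\le\eta,\qquad \|R\|_{\F}^2\le\|H\|_2\,\eta.
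$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $HX=YS$ with $S\succeq 0$, and let $E=Y-X$. From $(Y-E)^{\HH}(Y-E)=I$ we get $E^{\HH}Y+Y^{\HH}E=E^{\HH}E$.
Expanding $\tr((X+E)^{\HH}H(X+E))$ therefore gives
\begin{equation}\label{eq:identity}
\eta=\tr(E^{\HH}HE)+\tr(E^{\HH}YS+SY^{\HH}E)=\tr(E^{\HH}HE)+\|ES^{1/2}\|_{\F}^2.
\end{equation}
So $\eta\ge\|ES^{1/2}\|_{\F}^2\ge\sigma_{\min}(HX)\|E\|_{\F}^2$. Also $R=(I-XX^{\HH})YS=(I-XX^{\HH})ES$, whence
$\|R\|_{\F}^2\le\|S\|_2\|ES^{1/2}\|_{\F}^2\le\|H\|_2\,\eta$.

(b) Let $\delta=\gap_k(H)$. Subtracting $\delta YY^{\HH}$ from $H$ lowers the eigenvalues on $\cR(Y)$ by $\delta$ and leaves the others alone,
so $Y$ is still a dominant basis of $A=H-\delta YY^{\HH}$. By \eqref{eq:Fan} and \eqref{eq:dist},
$$
0\le\tr(Y^{\HH}AY)-\tr(X^{\HH}AX)=\eta-\delta\big(k-\|X^{\HH}Y\|_{\F}^2\big)=\eta-\delta\dist(X,Y)^2.
$$
Finally, $R$ does not depend on $Y$, and by \eqref{eq:Fan} a dominant basis of $H$ gains at least as much as an orthonormal polar factor of $HX$.
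So the bound on $R$ follows from (a).
\end{proof}

The first inequality in (b) is due to Kova\v{c}-Striko and Veseli\'c \cite[Theorem~1]{kove:1991}; see also
\cite[Lemma~4.2]{vule:2013} and \cite[Theorem~2.8]{xu:2018}. The shift used to prove it is a partial Hotelling deflation.
The first inequality in (a), and the identification of the last term in \eqref{eq:identity} as a square, are likewise known in substance; see the work of
Hu and Ye \cite{huye:2019} and Yang \cite{yang:2019} on orthogonal tensor approximation, and \cite[Theorem~4.1]{li:2026}.

The next lemma is a form of \cite[Lemma~4.10]{moso:1983}.

\begin{lemma}\label{lm:trap}
Let $z_*$ be an isolated accumulation point of a bounded sequence $\{z_j\}$ in $\bbC^d$. If $(z_*,z_*)$ is the only accumulation
point of $\{(z_j,z_{j+1})\}$ with first component $z_*$, then $z_j\to z_*$.
\end{lemma}

\begin{proof}
Take a closed ball $U$ about $z_*$ that contains no other accumulation point. If $z_j\in U$ and $z_{j+1}\notin U$ for infinitely
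many $j$, these pairs would accumulate at some $(z_*,z)$ with $z\ne z_*$. So the sequence, which visits $U$ infinitely often,
eventually stays in $U$, where $z_*$ is its only accumulation point.
\end{proof}

\section{Tucker Model}\label{sec:TD}
Write $\bP=(P_1,\ldots,P_m)$ with $P_{\ell}\in\STM{k_{\ell}}{n_{\ell}}$. Eliminating $T$ turns the minimization of \eqref{eq:error}
into the maximization of
$$
f(\bP)=\|B\times_1P_1^{\HH}\cdots\times_mP_m^{\HH}\|_{\F}^2\in\big[0,\|B\|_{\F}^2\big];
$$
see \cite{koba:2009}. Let $C_{\ell}(\bP)$ be the $\ell$th unfolding of the same product with the factor $P_{\ell}^{\HH}$ left out, and let
$H_{\ell}(\bP)=C_{\ell}(\bP)C_{\ell}(\bP)^{\HH}\succeq 0$. Then
\begin{equation}\label{eq:f}
f(\bP)=\tr\big(P_{\ell}^{\HH}H_{\ell}(\bP)P_{\ell}\big)\quad\mbox{for $1\le\ell\le m$}.
\end{equation}
The function $H_{\ell}$ is continuous, and
\begin{equation}\label{eq:inv}
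\mbox{$H_{\ell}(\bP)$ depends only on the subspaces $\cR(P_i)$ with $i\ne\ell$},
\end{equation}
since changing their orthonormal bases multiplies $C_{\ell}(\bP)$ on the right by a unitary matrix.
The tuple $\bP$ is {\em stationary\/} if it meets the KKT condition
\begin{equation}\label{eq:KKT}
H_{\ell}(\bP)P_{\ell}=P_{\ell}\big(P_{\ell}^{\HH}H_{\ell}(\bP)P_{\ell}\big)\quad\mbox{for $1\le\ell\le m$}.
\end{equation}

Both methods start from an arbitrary $\bP^{(0)}$. Sweep $j$ takes $\bP^{(j)}$ to $\bP^{(j+1)}$ by updating the factors in the order
$\ell=1,\ldots,m$, and the $\ell$th update uses
$$
H_{\ell}^{(j)}=H_{\ell}\big(P_1^{(j+1)},\ldots,P_{\ell-1}^{(j+1)},P_{\ell}^{(j)},\ldots,P_m^{(j)}\big).
$$
Let $\eta_{\ell}^{(j)}$ and $R_{\ell}^{(j)}$ be the gain and the residual in Lemma~\ref{lm:step} for
$(H,X,Y)=(H_{\ell}^{(j)},P_{\ell}^{(j)},P_{\ell}^{(j+1)})$. Thus
$$
R_{\ell}^{(j)}=H_{\ell}^{(j)}P_{\ell}^{(j)}-P_{\ell}^{(j)}\Lambda_{\ell}^{(j)},\qquad
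\Lambda_{\ell}^{(j)}=[P_{\ell}^{(j)}]^{\HH}H_{\ell}^{(j)}P_{\ell}^{(j)}.
$$
By \eqref{eq:f} and \eqref{eq:inv}, $\eta_{\ell}^{(j)}$ is the change in $f$ caused by that update. The gains therefore telescope:
\begin{equation}\label{eq:telescope}
\sum_{j=0}^{J-1}\sum_{\ell=1}^m\eta_{\ell}^{(j)}=f(\bP^{(J)})-f(\bP^{(0)})\le\|B\|_{\F}^2\quad\mbox{for all $J$}.
\end{equation}

By a {\em limit pair\/} $(\bP_*,\what\bP_*)$ we mean an accumulation point of $\{(\bP^{(j)},\bP^{(j+1)})\}$. To a limit pair we attach
\begin{equation}\label{eq:star}
\begin{gathered}
H_{*\ell}=H_{\ell}(\bP_*),\qquad
\what H_{*\ell}=H_{\ell}(\what P_{*1},\ldots,\what P_{*\,\ell-1},P_{*\ell},\ldots,P_{*m}),\\
\Lambda_{*\ell}=P_{*\ell}^{\HH}\what H_{*\ell}P_{*\ell}\succeq 0.
\end{gathered}
\end{equation}
Along a subsequence that converges to the pair,
\begin{equation}\label{eq:limit}
\big(H_{\ell}^{(j)},P_{\ell}^{(j)},P_{\ell}^{(j+1)},\Lambda_{\ell}^{(j)}\big)\to
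\big(\what H_{*\ell},P_{*\ell},\what P_{*\ell},\Lambda_{*\ell}\big)\quad\mbox{for $1\le\ell\le m$}.
\end{equation}
This is the setting of \cite{liwy:2026}. There, $\bP^{(j)}\to\bP_*$ along an index set $\bbI$, and
$(\what P_{*1},\ldots,\what P_{*\,m-1})$ is any accumulation point of the first $m-1$ factors of $\{\bP^{(j+1)}\}_{j\in\bbI}$.
By compactness, some $\what P_{*m}$ completes these data to a limit pair.

\section{Higher-order Orthogonal Iteration (HOOI)}\label{sec:HOOI}
\subsection{The algorithm}
HOOI maximizes \eqref{eq:f} over one factor at a time. For $j=0,1,\ldots$ and $\ell=1,\ldots,m$,
\begin{equation}\label{eq:HOOI}
\mbox{$P_{\ell}^{(j+1)}\in\STM{k_{\ell}}{n_{\ell}}$ is a dominant basis of $H_{\ell}^{(j)}$}.
\end{equation}
A matrix of $k_{\ell}$ leading eigenvectors is the usual choice. We allow any dominant basis, and ties among eigenvalues may be broken arbitrarily.

\subsection{Convergence analysis}
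Put $\delta_{\ell}^{(j)}=\gap_{k_{\ell}}(H_{\ell}^{(j)})$. The following is \cite[Theorem~4.1]{liwy:2026}, with the third series and the explicit bound added in (e).
Here and in Theorem~\ref{thm:ASI}, a quotient is read as $0$ when $H_{\ell}^{(j)}=0$.

\begin{theorem}\label{thm:HOOI}
Let $\{\bP^{(j)}\}$ satisfy \eqref{eq:HOOI}, let $(\bP_*,\what\bP_*)$ be any limit pair, and adopt the notation \eqref{eq:star}.
\begin{enumerate}[{\rm (a)}]
\item The values $f(\bP^{(j)})$ are nondecreasing and converge.
\item For every $\ell$, $\what H_{*\ell}P_{*\ell}=P_{*\ell}\Lambda_{*\ell}$, and the eigenvalues of $\Lambda_{*\ell}$ are the
$k_{\ell}$ largest eigenvalues of $\what H_{*\ell}$.
\item Suppose that $\gap_{k_{\ell}}(H_{*\ell})>0$ for $\ell\le m-1$. Then $\what P_{*\ell}=P_{*\ell}Q_{*\ell}$ with $Q_{*\ell}$ unitary for $\ell\le m-1$,
and $\what H_{*\ell}=H_{*\ell}$ for $\ell\le m$. Thus {\rm (b)} holds with $H_{*\ell}$ in place of $\what H_{*\ell}$, and $\bP_*$ is stationary.
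\item Let $\wtd P_{\ell}^{(j)}=P_{\ell}^{(j)}Q_{\ell}^{(j)}$, where $Q_{\ell}^{(j)}$ is an orthonormal polar factor of $[P_{\ell}^{(j)}]^{\HH}P_{*\ell}$.
If $\gap_{k_{\ell}}(H_{*\ell})>0$ for all $\ell\le m$ and $\bP_*$ is an isolated accumulation point of $\{\wtd\bP^{(j)}\}$, then $\wtd\bP^{(j)}\to\bP_*$.
\item Summed over all $j\ge 0$ and $1\le\ell\le m$, each of the series
$$
\sum\delta_{\ell}^{(j)}\dist\big(P_{\ell}^{(j)},P_{\ell}^{(j+1)}\big)^2,\qquad
\sum\delta_{\ell}^{(j)}\frac{\|R_{\ell}^{(j)}\|_{\F}^2}{\|H_{\ell}^{(j)}\|_{\F}^2},\qquad
\sum\frac{\|R_{\ell}^{(j)}\|_{\F}^2}{\|H_{\ell}^{(j)}\|_2}
$$
is at most $\|B\|_{\F}^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lm:step}(b) gives
\begin{equation}\label{eq:HOOI-step}
\delta_{\ell}^{(j)}\dist\big(P_{\ell}^{(j)},P_{\ell}^{(j+1)}\big)^2\le\eta_{\ell}^{(j)},\qquad
\|R_{\ell}^{(j)}\|_{\F}^2\le\|H_{\ell}^{(j)}\|_2\,\eta_{\ell}^{(j)}.
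\end{equation}
So the gains are nonnegative. Since $\delta_{\ell}^{(j)}\le\|H_{\ell}^{(j)}\|_2\le\|H_{\ell}^{(j)}\|_{\F}$, the general term of each series in (e) is at most $\eta_{\ell}^{(j)}$.
Now \eqref{eq:telescope} proves (a) and (e), and shows that $\eta_{\ell}^{(j)}\to 0$.

(b) Take the limit \eqref{eq:limit} in \eqref{eq:HOOI-step} and in the equality
$\tr\Lambda_{\ell}^{(j)}+\eta_{\ell}^{(j)}=\sum_{i\le k_{\ell}}\lambda_i(H_{\ell}^{(j)})$. For every $\ell$ we obtain
\begin{gather}
\gap_{k_{\ell}}(\what H_{*\ell})\,\dist(P_{*\ell},\what P_{*\ell})^2=0, \label{eq:HOOI-lim1}\\
\what H_{*\ell}P_{*\ell}=P_{*\ell}\Lambda_{*\ell},\qquad
\tr\Lambda_{*\ell}=\sum_{i\le k_{\ell}}\lambda_i(\what H_{*\ell}). \label{eq:HOOI-lim2}
\end{gather}
By \eqref{eq:HOOI-lim2}, the eigenvalues of $\Lambda_{*\ell}$ are $k_{\ell}$ of those of $\what H_{*\ell}$, counted with multiplicity,
and have the largest possible sum. Hence they are the $k_{\ell}$ largest.

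(c) Suppose that $\cR(\what P_{*i})=\cR(P_{*i})$ for all $i<\ell$, as holds vacuously for $\ell=1$. Then $\what H_{*\ell}=H_{*\ell}$ by \eqref{eq:inv}.
If $\gap_{k_{\ell}}(H_{*\ell})>0$, then \eqref{eq:HOOI-lim1} gives $\cR(\what P_{*\ell})=\cR(P_{*\ell})$ as well. Induction on $\ell$ proves (c).
When all $m$ gaps are positive, the induction also reaches $\cR(\what P_{*m})=\cR(P_{*m})$.

(d) By \eqref{eq:inv}, the sequence $\{\wtd\bP^{(j)}\}$ itself satisfies \eqref{eq:HOOI}. By the choice of $Q_{\ell}^{(j)}$, it has
$P_{*\ell}^{\HH}\wtd P_{\ell}^{(j)}\succeq 0$. Let $(\bP_*,\bP')$ be any of its limit pairs with first component $\bP_*$.
The induction above, applied to this pair, gives $P'_{\ell}=P_{*\ell}Q_{\ell}$ with $Q_{\ell}$ unitary, for every $\ell$.
But $Q_{\ell}=P_{*\ell}^{\HH}P'_{\ell}$ is also positive semidefinite, being a limit of such matrices, so $Q_{\ell}=I$.
Thus $\bP'=\bP_*$, and Lemma~\ref{lm:trap} applies.
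\end{proof}

\begin{remark}\label{rk:stop}
In \cite{liwy:2026}, the decay of the residuals is deduced from the second series in (e), assuming that $\delta_{\ell}^{(j)}$ stays away from $0$.
The third series gives $R_{\ell}^{(j)}\to 0$ without that assumption. Indeed, $C_{\ell}(\bP)$ equals $B_{\ufd,\ell}$ times a matrix with orthonormal columns, so
$\|H_{\ell}^{(j)}\|_2\le\|B_{\ufd,\ell}\|_2^2$ and $\sum_j\|R_{\ell}^{(j)}\|_{\F}^2<\infty$.
For $B\ne 0$, the quantity
$$
\tilde\epsilon_j=\sum_{\ell=1}^m\frac{\|R_{\ell}^{(j)}\|_{\F}}{\|B\|_{\F}\|B_{\ufd,\ell}\|_2}
$$
in the stopping test \cite[(4.4)]{liwy:2026} then satisfies $\sum_j\tilde\epsilon_j^2\le m$, by the Cauchy--Schwarz inequality.
So for any $\epsilon>0$, the test $\tilde\epsilon_j\le\epsilon$ is passed at some $j<m/\epsilon^2$.
Note that $R_{\ell}^{(j)}$ is formed with $H_{\ell}^{(j)}$ and not with $H_{\ell}(\bP^{(j)})$, so this does not remove the gap condition from (c).
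\end{remark}

\begin{remark}\label{rk:HOOI}
The telescoping sum, the induction over the modes, and the appeal to \cite{moso:1983} are all present in \cite{liwy:2026}. Three parts of that proof
are no longer needed. First, (b) is proved there by contradiction, through a system of continuity estimates, and (c) and (d) each require a further analysis of limits of partial
eigen-decompositions. Here all three come from the one limit \eqref{eq:HOOI-lim1}--\eqref{eq:HOOI-lim2}.
Second, (d) uses a half-angle formula for aligned bases \cite[Lemma~2.1]{liwy:2026}. We use only that a positive semidefinite unitary matrix is the identity.
Third, (e) uses the two-sided error bound \cite[Theorem~3.1]{li:2026}, which reaches the residual through the canonical angles and so brings in the gap.
Here one side is proved by a shift, and the other is replaced by the comparison with an ASI update.

Xu \cite[Theorem~1.1]{xu:2018}, working with real tensors, proves convergence of the subspaces under the $m$ gap conditions without assuming isolation.
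That result goes beyond (d), and we do not reprove it. Its proof passes through an auxiliary greedy iteration and the Kurdyka--{\L}ojasiewicz inequality.
\end{remark}

\section{Alternating Subspace Iteration (ASI)}\label{sec:ASI}
\subsection{The algorithm}
ASI replaces the eigenvalue problem in \eqref{eq:HOOI} by a single multiplication, followed by orthonormalization.
For $j=0,1,\ldots$ and $\ell=1,\ldots,m$,
\begin{equation}\label{eq:ASI}
\mbox{$P_{\ell}^{(j+1)}$ is an orthonormal polar factor of $H_{\ell}^{(j)}P_{\ell}^{(j)}$}.
\end{equation}
If this product is rank deficient, any of its orthonormal polar factors may be taken.

\subsection{Convergence analysis}
Put $\sigma_{\ell}^{(j)}=\sigma_{\min}(H_{\ell}^{(j)}P_{\ell}^{(j)})$. The following theorem contains \cite[Theorem~5.1]{liwy:2026}.
The first series is stated there with $\dist(P_{\ell}^{(j)},P_{\ell}^{(j+1)})$, which by \eqref{eq:dist} is at most the norm used in (e).

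\begin{theorem}\label{thm:ASI}
Let $\{\bP^{(j)}\}$ satisfy \eqref{eq:ASI}, let $(\bP_*,\what\bP_*)$ be any limit pair, and adopt the notation \eqref{eq:star}.
\begin{enumerate}[{\rm (a)}]
\item The values $f(\bP^{(j)})$ are nondecreasing and converge.
\item For every $\ell$, $\what H_{*\ell}P_{*\ell}=P_{*\ell}\Lambda_{*\ell}$, and this is a polar decomposition.
\item Suppose that $\rank(H_{*\ell}P_{*\ell})=k_{\ell}$ for $\ell\le m-1$. Then $\what P_{*\ell}=P_{*\ell}$ and $\Lambda_{*\ell}\succ 0$ for $\ell\le m-1$,
and $\what H_{*\ell}=H_{*\ell}$ for $\ell\le m$. Thus {\rm (b)} holds with $H_{*\ell}$ in place of $\what H_{*\ell}$, and $\bP_*$ is stationary.
\item If $\rank(H_{*\ell}P_{*\ell})=k_{\ell}$ for all $\ell\le m$ and $\bP_*$ is an isolated accumulation point of $\{\bP^{(j)}\}$, then $\bP^{(j)}\to\bP_*$.
\item Summed over all $j\ge 0$ and $1\le\ell\le m$, each of the series
$$
\sum\sigma_{\ell}^{(j)}\big\|P_{\ell}^{(j+1)}-P_{\ell}^{(j)}\big\|_{\F}^2,\qquad
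\sum\sigma_{\ell}^{(j)}\frac{\|R_{\ell}^{(j)}\|_{\F}^2}{\|H_{\ell}^{(j)}\|_{\F}^2},\qquad
\sum\frac{\|R_{\ell}^{(j)}\|_{\F}^2}{\|H_{\ell}^{(j)}\|_2}
$$
is at most $\|B\|_{\F}^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lm:step}(a) gives
\begin{equation}\label{eq:ASI-step}
\sigma_{\ell}^{(j)}\big\|P_{\ell}^{(j+1)}-P_{\ell}^{(j)}\big\|_{\F}^2\le\eta_{\ell}^{(j)},\qquad
\|R_{\ell}^{(j)}\|_{\F}^2\le\|H_{\ell}^{(j)}\|_2\,\eta_{\ell}^{(j)}.
\end{equation}
As $\sigma_{\ell}^{(j)}\le\|H_{\ell}^{(j)}\|_2\le\|H_{\ell}^{(j)}\|_{\F}$, the general term of each series in (e) lies between $0$ and $\eta_{\ell}^{(j)}$.
So \eqref{eq:telescope} gives (a), (e), and $\eta_{\ell}^{(j)}\to 0$. Taking the limit \eqref{eq:limit} in \eqref{eq:ASI-step} yields
\begin{equation}\label{eq:ASI-lim}
\sigma_{\min}(\what H_{*\ell}P_{*\ell})\,\|\what P_{*\ell}-P_{*\ell}\|_{\F}^2=0,\qquad
\what H_{*\ell}P_{*\ell}=P_{*\ell}\Lambda_{*\ell}.
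\end{equation}
Since $\Lambda_{*\ell}\succeq 0$, this proves (b).

Suppose that $\what P_{*i}=P_{*i}$ for all $i<\ell$. Then $\what H_{*\ell}=H_{*\ell}$. If $\rank(H_{*\ell}P_{*\ell})=k_{\ell}$, the two equalities in
\eqref{eq:ASI-lim} give $\what P_{*\ell}=P_{*\ell}$ and $\Lambda_{*\ell}\succ 0$. Induction on $\ell$ proves (c).
Under the hypothesis of (d), the induction reaches $\ell=m$, so $(\bP_*,\bP_*)$ is the only limit pair with first component $\bP_*$.
Lemma~\ref{lm:trap} now proves (d).
\end{proof}

Because of the third series in (e), the bounds in Remark~\ref{rk:stop} hold for ASI too.

\begin{remark}\label{rk:ASI}
According to \cite{liwy:2026}, the original analysis of Kroonenberg and De Leeuw \cite{krdl:1980} needs every $H_{\ell}^{(j)}$ to be positive definite.
Li, Wang, and Yang avoid this by specializing \cite[Theorem~4.1]{liwy:2026tbd}. That theorem relies on two trace-norm lemmas, which are proved in \cite{li:2026}
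from von Neumann's trace inequality and the CS decomposition. Identity \eqref{eq:identity} takes the place of both lemmas.
Sun, Bhat, Wang, and Huang \cite{sbwh:2025} study the QR form of the iteration for real tensors and its convergence to the set of stationary points.
Their proof of monotonicity combines convexity with the optimality of the polar factor, and the two terms on the right of \eqref{eq:identity} are the slacks in those two steps.
\end{remark}

\section{Concluding Remarks}\label{sec:conclu}
For both HOOI and ASI, the gain of an update bounds the squared residual and a weighted squared step.
Summing these two bounds gives items (a) and (e) of each theorem, and their limits lead to items (b), (c), and (d).
The weight is an eigenvalue gap for HOOI and a least singular value for ASI. The gap and rank conditions say exactly that this weight is positive at the accumulation point.
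The residual bound has no such weight, which is why the residuals formed during the sweeps are square-summable for every tensor and every starting point.

{\small
\begin{thebibliography}{99}

\bibitem{dldv:2000b}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle.
On the best rank-1 and rank-$(R_1,R_2,\ldots,R_N)$ approximation of higher-order tensors.
{\em SIAM J. Matrix Anal. Appl.}, 21(4):1324--1342, 2000.

\bibitem{fan:1949}
K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations.~I.
{\em Proc. Natl. Acad. Sci. USA}, 35(11):652--655, 1949.

\bibitem{huye:2019}
S.~Hu and K.~Ye.
Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations.
arXiv:1912.04085, 2019.

\bibitem{koba:2009}
T.~G. Kolda and B.~W. Bader.
Tensor decompositions and applications.
{\em SIAM Rev.}, 51(3):455--500, 2009.

\bibitem{kove:1991}
J.~Kova\v{c}-Striko and K.~Veseli\'c.
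Some remarks on the spectra of Hermitian matrices.
{\em Linear Algebra Appl.}, 145:221--229, 1991.

\bibitem{krdl:1980}
P.~M. Kroonenberg and J.~De~Leeuw.
Principal component analysis of three-mode data by means of alternating least squares algorithms.
{\em Psychometrika}, 45(1):69--97, 1980.

\bibitem{li:2026}
R.-C. Li.
Approximations of extremal eigenspace and orthonormal polar factor.
arXiv:2601.04479, 2026.

\bibitem{liwy:2026}
R.-C. Li, L.~Wang, and M.~Yang.
Convergence analysis of two alternating iterative schemes for Tucker decomposition.
arXiv:2605.17793, 2026.

\bibitem{liwy:2026tbd}
R.-C. Li, L.~Wang, and M.~Yang.
An NPDo approach for tensor block-diagonalization.
arXiv:2605.12932, 2026.

\bibitem{moso:1983}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step.
{\em SIAM J. Sci. Statist. Comput.}, 4(3):553--572, 1983.

\bibitem{sbwh:2025}
Y.~Sun, A.~Bhat, C.~Wang, and K.~Huang.
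HOQRI: Higher-order QR iteration for low multilinear rank approximation of large and sparse tensors.
arXiv:2510.16930, 2025.

\bibitem{vule:2013}
V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
{\em Ann. Statist.}, 41(6):2905--2947, 2013.

\bibitem{xu:2018}
Y.~Xu.
On the convergence of higher-order orthogonal iteration.
{\em Linear Multilinear Algebra}, 66(11):2247--2265, 2018. Theorem numbers refer to arXiv:1504.00538.

\bibitem{yang:2019}
Y.~Yang.
The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence.
arXiv:1911.10921, 2019.

\end{thebibliography}
}

\end{document}
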